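# Superefficient estimation of future conditional hazards from sparse measurements of a diffusion marker

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Future conditional hazards can be estimated at the parametric rate when a high-quality marker is monitored continuously. We determine when this remains possible with a bounded number of measurements per individual. The marker is a one-dimensional reflected diffusion with unknown coefficients, and the hazard is an unknown function of it. Measurements are exact and follow a non-informative schedule with known distribution.

If the log-volatility lies in a known finite-dimensional space, two measurements per individual, at any spacing, give root-$n$ Gaussian limits for the future hazard and survival curves. This requires Sobolev smoothness of order two, and one measurement is not enough. If the volatility is also nonparametric, and the smoothness is of order at least five, we find the minimax rate for every schedule. It is parametric if and only if $\sum_k 1/\Phi_k<\infty$, where $\Phi_k$ is the expected sum of $\min(k^2,1/\Delta)$ over an individual's gaps $\Delta$ between visits. Regular visits fail this test, whereas two suitably randomized visits pass it. In both parametric-rate cases, a multiplier bootstrap gives simultaneous confidence bands. All results concern a fixed interior marker value and horizons bounded away from zero.

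*Some key words*: Dynamic prediction; High-quality marker; Killed diffusion; Minimax rate; Survival analysis; Visit schedule.

## 1. INTRODUCTION

Suppose that a hazard depends on time only through a marker, and that the marker is a time-homogeneous Markov process. Bagkavos et al. (2024), building on Nielsen (1999, 2000), showed that the future hazard of an individual with current marker value $x$ can then be estimated at rate $n^{-1/2}$ in a nonparametric model. As they do, we call this superefficiency. The effect rests on continuous monitoring, since every path that crosses the level $x$ provides an origin for a forecast. In a cohort study the marker is seen at only a few visits, and nobody is seen exactly at level $x$. Bagkavos et al. interpolate between visits and leave intermittent observation as an open problem.

This paper settles when superefficiency survives for a scalar diffusion marker that is measured exactly, at a bounded number of non-informative visits. The answer depends on the volatility.

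- With a parametric, log-linear volatility, for instance an unknown constant, a baseline measurement and one follow-up measurement suffice, whatever their spacing. The drift and the hazard remain nonparametric.
- With a nonparametric volatility, under additional smoothness, the minimax rate is an explicit function of the distribution of the gaps between visits. A series test decides whether it equals $n^{-1/2}$. Any fixed number of equally spaced visits fails the test, while two visits can pass it.

The closest work on discrete observations concerns diffusions without killing. Hansen et al. (1998) identified a scalar diffusion from an eigenfunction and the stationary density. Gobet et al. (2004) used this to obtain minimax rates for the coefficients, and Chorowski & Trabs (2016) obtained the same exponents for random sampling times. Chorowski (2018) covered both high and low sampling frequencies by means of a form built from products of increments. We borrow the spectral identity and this form. Kristensen (2008, 2010) studied semiparametric stationary diffusions and the Feynman–Kac solutions computed from them; there the killing rate is not an unknown function to be learned from event times. Aue et al. (2026) give minimax rates for the coefficients of sparsely sampled Gauss–Markov processes with dropout. We know of no earlier root-$n$ theory for nonparametric future conditional hazards with a bounded number of measurements.

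Our estimator is a one-step correction with sample splitting, in the manner of Schick (1986). The main new ingredient is a decomposition of the derivative of the forecast. One part is carried by pairs of well-separated visits and another by events shortly after baseline. What remains is the value of a single eigenfunction ratio at a single point, and the schedule affects the rate only through this number.

## 2. MODEL FORMULATION

Consider $n$ independent and identically distributed individuals, with survival times $T_i$ and markers $X_i$, followed within $[0,T]$. Write $H^\beta$ for the $L^2$ Sobolev space on $[0,1]$.

[A1] (High-quality marker) $\mathrm{pr}(T_i>t\mid X_i)=\exp[-\int_0^t\alpha\{X_i(s)\}\,ds]$.

[A2] (Diffusion marker) $X_i$ is a diffusion on $[0,1]$, reflected at both ends, with generator
$$\tfrac12\sigma^2u''+bu'=m^{-1}(au')'.$$
Here $m$ is the stationary density and $a=\sigma^2m/2$. The initial value $X_i(0)$ has density $\mu$.

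[A3] (Visits) The planned visits $0=V_{i0}<\dots<V_{iN_i}\le T$ satisfy $N_i\le N$, are independent of $(X_i,T_i)$, and have a known distribution. We observe the plan, the values $X_{ij}=X_i(V_{ij})$ for $V_{ij}<T_i$, and $\min(T_i,V_{iN_i})$. For some $\Delta_0,\varpi_0>0$, the indicator $I_i=1\{N_i\ge1,\ V_{i1}\ge\Delta_0\}$ has mean $\varpi\ge\varpi_0$.

[A4] (Smoothness) For a known integer $\beta\ge2$ and a known $M\ge2$, each of $a,m,\alpha,\mu$ has $H^\beta$ norm at most $M$ and is bounded below by $1/M$.

The last condition in [A3] holds for any fixed schedule distribution with $\mathrm{pr}(N_i\ge1)>0$. Let $\Theta$ be the set of $\theta=(a,m,\alpha,\mu)$ allowed by [A4]. For a finite-dimensional space $\mathcal V\subset H^\beta$ containing the constants, let $\Theta_{\mathcal V}=\{\theta\in\Theta:\log\sigma\in\mathcal V\}$. The targets are
$$S_x(t)=\mathrm{pr}\{T_i>s+t\mid X_i(s)=x,\ T_i>s\},\qquad h_x(t)=-\partial_t\log S_x(t).$$
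We fix $x_*\in(0,1)$ and consider horizons $t\in[\delta_T,T]$, where $0<\delta_T<T$.

Put $\Delta_{ij}=V_{ij}-V_{i,j-1}$ and define the gap measure $\rho(B)=E\sum_{j=1}^{N_i}1\{\Delta_{ij}\in B\}$. The schedule enters the rate through
$$\Phi_k=\int\min(k^2,1/\Delta)\,\rho(d\Delta),\qquad r_n^2=\sum_{k=1}^\infty\frac1{n\Phi_k+k^{2\beta+2}}.\tag{1}$$

Let $p_t(x,y)$ be the transition density of the marker killed at the event. Let $f(t,x)=-\partial_tS_x(t)$ and $\mu_t(y)=\int\mu(x)p_t(x,y)\,dx$, with $\mu_0=\mu$. Finally let
$$R(x,y)=E\{I_i\,p_{V_{i1}}(x,y)\}.$$

The estimator is built in two steps. First split the sample into halves. On each half, estimate $\mu$ and $\mu(x)R(x,y)$ by the orthogonal series estimators $\check\mu$ and $\check\nu$ of Lemma A3. Choose a measurable minimizer of $\|\mu-\check\mu\|_{L^2}+\|\mu R-\check\nu\|_{L^2}$ over the model in use, $\Theta$ or $\Theta_{\mathcal V}$. Denote by $\tilde\theta_i$ the minimizer from the half that does not contain individual $i$.

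Sections A.3 and A.4 of the supplementary material construct weights $A_\theta(\Delta,x,y)$, whose values are functions of the horizon, and real weights $D_\theta(s,x)$ for $0<s\le t_0\le\Delta_0$. With all quantities evaluated at $\theta$, put
$$\begin{aligned}\psi_i(\theta)={}&\sum_{j=1}^{N_i}\frac{1\{T_i>V_{i,j-1}\}}{\mu_{V_{i,j-1}}(X_{i,j-1})}\Big[A(\Delta_{ij},X_{i,j-1},X_{ij})1\{T_i>V_{ij}\}-\int A(\Delta_{ij},X_{i,j-1},y)\,p_{\Delta_{ij}}(X_{i,j-1},y)\,dy\Big]\\&+\frac{I_i\,S_{x_*}}{\varpi\,\mu(X_{i0})}\Big[D(T_i,X_{i0})1\{T_i\le t_0\}-\int_0^{t_0}D(s,X_{i0})f(s,X_{i0})\,ds\Big].\end{aligned}\tag{2}$$
The estimators are
$$\hat S_{x_*}=n^{-1}\sum_{i=1}^n\{S^{\tilde\theta_i}_{x_*}+\psi_i(\tilde\theta_i)\},\qquad\hat h_{x_*}=-\partial_t\hat S_{x_*}/\hat S_{x_*},\tag{3}$$
with $\hat h_{x_*}=0$ wherever $\hat S_{x_*}\le0$.

## 3. ASYMPTOTIC THEORY

Assumptions [A1]–[A4] are in force throughout. The first result covers every fixed schedule, including a single follow-up visit at a fixed time.

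**THEOREM 1.** *Let $\beta\ge2$, let the model be $\Theta_{\mathcal V}$, and let the schedule distribution be fixed. Then, for every $\theta\in\Theta_{\mathcal V}$,*
$$n^{1/2}(\hat S_{x_*}-S_{x_*},\ \hat h_{x_*}-h_{x_*})\to(\mathbb G^S,\mathbb G^h)$$
*in distribution in $C[\delta_T,T]^2$. The limit is a centred Gaussian process with the covariance of $(\psi_i,-\partial_t(\psi_i/S_{x_*}))$, where $\psi_i=\psi_i(\theta)$. Both components have positive variance at every horizon.*

For unrestricted volatility we obtain matching bounds.

**THEOREM 2.** *Let the model be $\Theta$. The schedule distribution may depend on $n$, with $N,\Delta_0,\varpi_0$ fixed.*

*(i) If $\beta\ge5$, then*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\ \mathrm{pr}_\theta\Big\{\sup_{\delta_T\le t\le T}\big(|\hat S_{x_*}-S_{x_*}|+|\hat h_{x_*}-h_{x_*}|\big)(t)>Cr_n\Big\}=0.$$

*(ii) If $\beta\ge2$ and $t\in[\delta_T,T]$, there is $c>0$ such that*
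$$\liminf_{n\to\infty}\ \inf_{\hat H}\ \sup_{\theta\in\Theta}\ \mathrm{pr}_\theta\{|\hat H-h_{x_*}(t)|\ge cr_n\}\ge1/4,$$
*where the infimum is over all estimators. The same holds for $S_{x_*}(t)$.*

**THEOREM 3.** *Let $\beta\ge5$, let the model be $\Theta$, and let the schedule distribution be fixed. Either of $h_{x_*}(t)$ and $S_{x_*}(t)$ can be estimated at rate $n^{-1/2}$, uniformly over $\Theta$, if and only if*
$$\sum_{k=1}^\infty1/\Phi_k<\infty.\tag{4}$$
*Under (4), the conclusion of Theorem 1 holds at every $\theta\in\Theta$, with $\psi_i$ computed from the limiting weights of Proposition A1(b).*

Two measurements are the fewest with which the parametric rate can be reached.

**PROPOSITION 1.** *If only $X_i(0)$ and $\min(T_i,T)$ are observed, the lower bounds of Theorem 2(ii) hold over $\Theta_{\mathcal V}$, with $r_n$ replaced by $n^{-(2\beta+1)/(4\beta+4)}$.*

Condition (4) has a probabilistic reading. By the criterion of Hawkes (1986), it holds exactly when Brownian motion, time-changed by a subordinator with Lévy measure $\rho(d\Delta)/\Delta$, has local times. Under continuous monitoring, superefficiency comes from the local time of the marker. With sparse visits, that role passes to a jump process determined by the schedule. This remark is not used in the proofs.

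## 4. CONFIDENCE BANDS

Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the data, and set
$$W^S=n^{-1/2}\sum_{i=1}^n\xi_i\psi_i(\tilde\theta_i),\qquad W^h=-\partial_t(W^S/\hat S_{x_*}).$$
Let $\hat c^S$ and $\hat c^h$ be the conditional $\tau$-quantiles of $\sup|W^S|$ and $\sup|W^h|$ given the data, where $0<\tau<1$.

**THEOREM 4.** *Under the assumptions of Theorem 1, or those of Theorem 3 together with (4), each of the bands $\hat S_{x_*}\pm n^{-1/2}\hat c^S$ and $\hat h_{x_*}\pm n^{-1/2}\hat c^h$ covers its target on all of $[\delta_T,T]$ with probability tending to $\tau$.*

## 5. EXAMPLES OF VISIT SCHEDULES

Take $\beta\ge5$ and the model $\Theta$. Evaluating (1) gives the following minimax rates.

| Schedule | Order of $\Phi_k$ | Minimax rate |
|---|---|---|
| Gaps bounded away from zero | $1$ | $n^{-(2\beta+1)/(4\beta+4)}$ |
| $\rho(0,\delta]\asymp\delta$ | $\log(k+1)$ | $(n\log n)^{-(2\beta+1)/(4\beta+4)}$ |
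| $\rho(0,\delta]\asymp\delta^\kappa$, $1/2<\kappa<1$ | $k^{2-2\kappa}$ | $n^{-(2\beta+1)/(4\beta+4\kappa)}$ |
| $\rho(0,\delta]\asymp\delta^{1/2}$ | $k$ | $(\log n/n)^{1/2}$ |
| $\rho(0,\delta]\asymp\delta^\kappa$, $0<\kappa<1/2$ | $k^{2-2\kappa}$ | $n^{-1/2}$ |

A single follow-up visit at time $TU^3$, with $U$ uniform on $(0,1)$, therefore gives the parametric rate. A hundred equally spaced visits do not.

Randomization can be replaced by one repeat measurement. For visits at $0$, $T/2$ and $T/2+\Delta_n$,
$$r_n^2\asymp n^{-1}+(\Delta_n/n)^{(2\beta+1)/(2\beta+2)}.$$
The rate is parametric if and only if $\Delta_n=O(n^{-1/(2\beta+1)})$.

## 6. CONCLUSION

For a scalar diffusion marker, continuous monitoring is not needed for superefficiency. What is needed is knowledge of the volatility, which may come from a finite-dimensional model or from sufficiently many short gaps.

The diffusion assumption is stronger than the Markov assumption of Bagkavos et al. (2024). We do not treat measurement error, which would be particularly harmful at short gaps, or informative visits. For unrestricted volatility, the upper bound is open when $2\le\beta\le4$. We make no claim that the asymptotic variance is minimal, and the estimator has not been studied numerically.

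## SUPPLEMENTARY MATERIAL

### A.1. Notation and outline of the proofs

Section A.2 contains perturbation bounds and the rate of the preliminary estimator. Sections A.3 and A.4 express the derivative of the forecast through derivatives of observable densities. Section A.5 deduces the upper bounds and limit theorems, and Section A.6 proves the lower bounds.

Constants $c,C>0$ depend only on $\beta,M,T,\delta_T,x_*,N,\Delta_0,\varpi_0$ and $\mathcal V$. Thus $\Phi_k\ge c$ and $r_n\ge cn^{-1/2}$. Primes are derivatives in the marker variable, and $\|\cdot\|$ is the $L^2$ norm. We write $S(t,x)=S_x(t)$ and regard $S(\cdot,x_*)$ as an element of the Hilbert space $\mathbb T=H^2[\delta_T,T]\subset C^1[\delta_T,T]$. The sets $\Theta$ and $\Theta_{\mathcal V}$ carry the $C^1$ topology, in which they are compact. Statements about continuity in $\theta$ refer to a fixed schedule distribution.

Put $q=\alpha m$. A *direction* is a triple $\eta=(\dot a,\dot m,\dot q)\in(H^\beta)^3$ with $\int\dot m=0$. A dot denotes the derivative at $z=0$ along $(a,m,q)+z\eta$, and differences of parameters are taken in these coordinates. Set
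$$|\eta|=\|\dot a\|_\infty+\|\dot m\|_\infty+\sup\Big\{\Big|\int\dot qv\Big|:\|v\|_{H^1}\le1\Big\}.$$

The killed marker has semigroup $P_t$ and generator $Lu=m^{-1}\{(au')'-qu\}$, with Neumann boundary conditions. We use the following standard Sturm–Liouville facts.

- The eigenvalues $\lambda_0<\lambda_1<\cdots$ of $-L$ are simple, with $\lambda_j\asymp(1+j)^2$.
- The eigenfunctions, normalized by $\|e_j\|=1$ and $e_j(1)>0$, satisfy $\|e_j\|_{H^{\beta+1}}\le C(1+j)^C$.
- Each pair $(\lambda_j,e_j)\in\mathbb R\times C^2$ is continuous in $\theta$.
- $e_0$ is positive, and $e_1$ has exactly one zero, which is interior.

The eigenvalue equations give, for $w=e_1/e_0$,
$$ae_0^2w'=J,\qquad J(x)=-(\lambda_1-\lambda_0)\int_0^xe_0e_1m.\tag{A1}$$
Hence $J>0$ on $(0,1)$, $J(0)=J(1)=0$ and $J'(0)>0>J'(1)$. By compactness, $J(x)\ge cx(1-x)$.

If $u\in C^1$ and $\int_0^1u=0$, then $\{x(1-x)\}^{-1}\int_0^xu$ has $C^1$ norm at most $C\|u\|_{C^1}$. To see this, write $x^{-1}\int_0^xu=\int_0^1u(xs)\,ds$, and argue similarly at $1$. Applying this also to $J$, we obtain
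$$\Big\|J^{-1}\int_0^{\,\cdot}u\Big\|_{C^1}\le C\|u\|_{C^1},\tag{A2}$$
and the ratio is jointly continuous in $(\theta,u)$. In particular $e_0'/w'=e_0^2(ae_0')/J$ belongs to $C^1$.

Finally, let $B_\zeta(u,v)=\int\{au'v'+(q+\zeta m)uv\}$. Define $g_\zeta(x,\cdot)$ and $U_\zeta$ in $H^1$ by
$$B_\zeta\{g_\zeta(x,\cdot),v\}=v(x),\qquad B_\zeta(U_\zeta,v)=\int mv\qquad(v\in H^1).$$

### A.2. Some preliminary results

Let $\omega\ge\frac32\sup(a/m)$ be a constant, and put $\gamma_t(x,y)=t^{-1/2}\exp\{-(x-y)^2/(4\omega t)\}$. Except in Section A.6, one value of $\omega$ is used for all of $\Theta$.

**LEMMA A1.** *There is $\epsilon_0>0$ such that, for $|\eta|\le\epsilon_0$ and $0<t\le T$, each of*
$$Y=p_t/\gamma_t\in L^\infty([0,1]^2),\qquad Y=t^{1/2}f(t,\cdot)\in L^2,\qquad Y=S(\cdot,x_*)\in\mathbb T$$
*satisfies, in the indicated norm,*
$$\|Y\|\le C,\qquad\|\dot Y\|\le C|\eta|,\qquad\|Y^{\theta+\eta}-Y^\theta-\dot Y\|\le C|\eta|^2.$$
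*This also holds when $q=0$.*

*Proof.* We use the exponential weights of Davies (1989) with complex coefficients; compare Auscher et al. (1998). For real $\kappa$ put
$$B^\kappa_\zeta(u,v)=B_{\zeta+\omega\kappa^2}(e^{-\kappa y}u,e^{\kappa y}v).$$
The real part of $B_0^\kappa(u,\bar u)$ is
$$\int\big[a|u'|^2+\{q+\kappa^2(\omega m-a)\}|u|^2\big]\ge c(\|u'\|^2+\kappa^2\|u\|^2),$$
and its imaginary part is at most $C$ times its real part in absolute value. So there is $\vartheta\in(\pi/2,\pi)$ such that, for $|\arg\zeta|\le\vartheta$ and $|\zeta|\ge1/T$,
$$|B_\zeta^\kappa(u,\bar u)|\ge c\|u\|_*^2,\qquad\|u\|_*^2=\|u'\|^2+(\kappa^2+|\zeta|)\|u\|^2.$$
A complex perturbation $z\eta$ changes $B^\kappa_\zeta(u,v)$ by at most $C|z||\eta|\|u\|_*\|v\|_*$, because $H^1$ is an algebra. The lower bound therefore persists for $|z||\eta|\le2\epsilon_0$. By the Lax–Milgram theorem, $g_\zeta$ and $U_\zeta$ exist and are holomorphic in $(z,\zeta)$.

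The function $u(y)=e^{\kappa(y-x)}g_{\zeta+\omega\kappa^2}(x,y)$ satisfies $B^\kappa_\zeta(u,v)=v(x)$. Since $\|v\|_\infty\le C|\zeta|^{-1/4}\|v\|_*$, we get $\|u\|_\infty\le C|\zeta|^{-1/2}$. Let $\Gamma_t$ be the boundary of $\{|\arg\zeta|\le\vartheta,\ |\zeta|\ge1/t\}$, oriented upwards. Then
$$p_t(x,y)=\frac{m(y)}{2\pi i}\int_{\omega\kappa^2+\Gamma_t}e^{\zeta t}g_\zeta(x,y)\,d\zeta,\qquad S(t,\cdot)=\frac1{2\pi i}\int_{\Gamma_T}e^{\zeta t}U_\zeta\,d\zeta.\tag{A3}$$
The first formula gives $|p_t|\le Ct^{-1/2}\exp\{\omega\kappa^2t-\kappa(y-x)\}$. Choosing $\kappa=(y-x)/(2\omega t)$ yields $|p_t|\le C\gamma_t$. The second formula bounds $S(\cdot,x_*)$ in $\mathbb T$.

Next, $B_\zeta(1-\zeta U_\zeta,v)=\int qv$, so $\|1-\zeta U_\zeta\|\le C|\zeta|^{-1/2}$. Since $f(t,\cdot)=(2\pi i)^{-1}\int_{\Gamma_t}e^{\zeta t}(1-\zeta U_\zeta)\,d\zeta$, we obtain $\|f(t,\cdot)\|\le Ct^{-1/2}$.

All three bounds hold on the disc $|z|\le2\epsilon_0/|\eta|$, and Cauchy's estimates finish the proof. □

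**LEMMA A2.** *(a) The derivatives $\dot\lambda_0,\dot\lambda_1,\dot e_0,\dot e_1,\dot m,\dot w,\dot J$ are images of $\dot R$ under linear maps from $L^2([0,1]^2)$ into $\mathbb R$ or $L^2$. These maps are uniformly bounded and norm-continuous in $\theta$. Moreover, $\|\dot w\|_{H^{\beta+1}}\le C\|\eta\|_{H^\beta}$.*

*(b) For $\theta,\tilde\theta\in\Theta$ and $j=0,1$,*
$$|\lambda_j-\tilde\lambda_j|+\|e_j-\tilde e_j\|+\|m-\tilde m\|\le C\|R-\tilde R\|.$$

*Proof.* The kernel $p_\Delta$ is positive and continuous in $(\theta,\Delta,x,y)$ for $\Delta\in[\Delta_0,T]$. Hence $c\le R\le C$. Reversibility gives
$$\log m(y)-\log m(x)=\log R(x,y)-\log R(y,x).$$
Together with $\int m=1$, this proves both assertions about $m$.

The operator with kernel $R$ is self-adjoint in $L^2(m)$. It has eigenfunctions $e_j$ and eigenvalues $\chi(\lambda_j)$, where $\chi(\lambda)=E(I_ie^{-\lambda V_{i1}})$. Since $\chi'\le-c$ on bounded sets, its two largest eigenvalues are simple and uniformly isolated. Such an eigenvalue and its Riesz projection are analytic functions of the operator, with derivatives bounded in terms of the isolation distance (Kato, 1976, Ch. VII). This proves (a) and (b) for $\lambda_j$ and $e_j$. In (b) the signs agree when $\|R-\tilde R\|$ is small, because $e_j(1)\ge c$ and the eigenfunctions are bounded in $C^1$.

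The assertions about $\dot w$ and $\dot J$ as images of $\dot R$ follow from their definitions. For the last bound, differentiate $ae_j'=\int_0^x(q-\lambda_jm)e_j$ along $\eta$, and gain one derivative at a time, starting from $\|\dot e_j\|+|\dot\lambda_j|\le C|\eta|$. □

**LEMMA A3.** *Let $\tilde\theta$ be either preliminary estimator, and put $\epsilon=|\theta-\tilde\theta|+\|\mu-\tilde\mu\|_\infty$. Then $\epsilon=o_P(n^{-1/4})$, uniformly over the model and the schedule, for $\Theta_{\mathcal V}$ with $\beta\ge2$ and for $\Theta$ with $\beta\ge5$.*

*Proof.* Let $(L_j)_{j\ge1}$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $\sum_j j^{2\beta}\langle u,L_j\rangle^2\le C\|u\|^2_{H^\beta}$.

The function $\nu=\mu R$ is the subdensity of $(X_{i0},X_{i1})$ on $\{I_i=1,\ T_i>V_{i1}\}$. It is bounded, and
$$\nu(x,y)=\sum_l\chi(\lambda_l)\,(\mu e_l)(x)\,(me_l)(y)\Big/\int me_l^2,\qquad\chi(\lambda_l)\le e^{-\Delta_0\lambda_l}.$$
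Its tensor Legendre coefficients therefore satisfy $\sum(jk)^{2\beta}\nu_{jk}^2\le C$.

Let $\check\nu$ retain the empirical coefficients with $jk\le n^{1/(2\beta+1)}$, and let $\check\mu$ retain those with $j\le n^{1/(2\beta+1)}$. Each coefficient has variance at most $C/n$. Adding variance and squared bias, and using the minimizing property of $\tilde\theta$, we find that $d=\|R-\tilde R\|+\|\mu-\tilde\mu\|$ satisfies
$$E(d^2)\le Cn^{-2\beta/(2\beta+1)}\log n.$$
Write $\delta$ for differences between $\theta$ and $\tilde\theta$. Lemma A2(b) and the Gagliardo–Nirenberg inequalities give, for $j=0,1$,
$$\|\delta m\|_\infty+\|\delta\mu\|_\infty+\|\delta e_j\|_{H^1}\le Cd^{\beta/(\beta+1)},\qquad\|\delta e_j\|_{C^2}\le Cd^{1-5/(2\beta+2)}.$$

In $\Theta$, use $ae_0^2=J/w'$. Both $J$ and $w'$ vanish at the endpoints and exceed $cx(1-x)$. Hence
$$\|\delta a\|_\infty\le C(\|\delta J'\|_\infty+\|\delta w''\|_\infty+\|\delta e_0\|_\infty)\le Cd^{1-5/(2\beta+2)}.$$

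In $\Theta_{\mathcal V}$, choose a compact subinterval of $(0,1)$ on which restriction is injective on $\mathcal V$. By (A1), the $L^2$ norm of $\delta\log\sigma$ on this interval is at most $Cd^{\beta/(\beta+1)}$. Since $\mathcal V$ is finite-dimensional, the same bound holds for $\|\delta\log\sigma\|_\infty$, and hence for $\|\delta a\|_\infty$.

In both models, the identity $\int qv=\lambda_0\int mv-\int ae_0'(v/e_0)'$ bounds the dual norm of $\delta q$ by the quantities already treated. Up to a logarithm, $\epsilon$ is thus of order $n^{-\kappa}$, where
$$\kappa=\frac{\beta^2}{(\beta+1)(2\beta+1)}\ \text{ in }\Theta_{\mathcal V},\qquad\kappa=\frac{\beta(2\beta-3)}{(2\beta+1)(2\beta+2)}\ \text{ in }\Theta.$$
These are at least $4/15$ and $35/132$, respectively, and both numbers exceed $1/4$. □

### A.3. Basic decomposition of the derivative

Fix $t_0\in(0,\Delta_0]$ with $t_0^{1/2}<\min(x_*,1-x_*)$.

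**LEMMA A4.** *There are $F_\theta\in L^2([0,1]^2;\mathbb T)$ and a real function $D_\theta$ on $(0,t_0]\times[0,1]$ such that, for every direction,*
$$\dot S(\cdot,x_*)=\iint F\dot R+\frac{S'(\cdot,x_*)}{w'(x_*)}\,\dot w(x_*)+S(\cdot,x_*)\iint D\dot f.\tag{A4}$$
*Both are uniformly bounded and continuous in $\theta$, the function $D_\theta$ in the norm $\sup_tt^{1/4}\|D(t,\cdot)\|$.*

*Proof.* For linear functionals of $\eta$, write $\sim$ if their difference has the form $\iint F\dot R$. Each time we use this notation, Lemma A2(a) gives $F$ explicitly. Its norm is bounded by $C$ times the norms of the test functions involved, and it is continuous in those functions and in $\theta$. Square brackets denote the jump at $x_*$. Let $\mathbb B$ be the space of continuous functions $g$ that are $H^2$ on each side of $x_*$ and satisfy $g'(0)=g'(1)=0$.

*Step 1: two integration rules.* Differentiating (A1) gives
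$$\dot aw'=-a\dot w'-2aw'\dot e_0/e_0+\dot J/e_0^2.$$
If $v$ is $H^1$ on each side of $x_*$ and $v(0)=v(1)=0$, integration by parts yields
$$\int\dot aw'v\sim a(x_*)[v]\,\dot w(x_*).\tag{A5}$$
For $g\in\mathbb B$, differentiate $\int\{ae_0'g'+(q-\lambda_0m)e_0g\}=0$ to obtain
$$\int\dot qe_0g\sim-\int a\dot e_0'g'-\int\dot ae_0'g'.$$
Integrate the first term by parts, and apply (A5) with $v=(e_0'/w')g'$ to the second. This gives
$$\int\dot qe_0g\sim a(x_*)[g']\,Z,\qquad Z=\dot e_0(x_*)-(e_0'/w')(x_*)\,\dot w(x_*).\tag{A6}$$

*Step 2: the resolvent.* Let $\zeta\in\Gamma_T$, $U=U_\zeta$ and $g=g_\zeta(x_*,\cdot)$. Then $g\in\mathbb B$ and $a(x_*)[g']=-1$. Differentiating the definition of $U$ gives
$$\dot U(x_*)=\int\dot m(1-\zeta U)g-\int\dot aU'g'-\int\dot qUg.\tag{A7}$$
The differential equations for $U$ and $g$, together with (A2), bound $\|U\|_{C^2}$, $\|g\|_{\mathbb B}$ and $\|U'/w'\|_{C^1}$ by $C(1+|\zeta|)^C$. They also show that these functions are continuous in $\theta$ in the same norms.

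Apply (A5) to $v=(U'/w')g'$ and (A6) to $Ug/e_0$. We obtain
$$\dot U(x_*)\sim(U'/w')(x_*)\,\dot w(x_*)+(U/e_0)(x_*)\,Z.$$
The $\mathbb T$ norm of $t\mapsto e^{\zeta t}$ decays exponentially along $\Gamma_T$. Integrating as in (A3) and taking real parts gives
$$\dot S(\cdot,x_*)\sim\frac{S'(\cdot,x_*)}{w'(x_*)}\,\dot w(x_*)+S(\cdot,x_*)\,\frac{Z}{e_0(x_*)}.\tag{A8}$$

*Step 3: early events determine $Z$.* Let $K$ be a smooth even function, not identically zero, supported in $[-1,1]$ and nonincreasing on $[0,1]$. Put
$$\phi(t,y)=t^{-1/2}K\{(y-x_*)/t^{1/2}\}\qquad(0<t\le t_0).$$
Its $j$th derivative in $y$ has $L^2$ norm $O(t^{-1/4-j/2})$ and supremum norm $O(t^{-1/2-j/2})$.

Differentiate the equation $-mf=(aS')'-qS$ along $\eta$, test it against $\phi$, and use $\dot S(t,\cdot)=-\int_0^t\dot f$. The result is
$$\int\dot qg_1+\int\dot ag_2-\int\dot mg_3=\iint D_0\dot f,\tag{A9}$$
where
$$g_1=\int_0^{t_0}S\phi\,dt,\qquad g_2=\int_0^{t_0}S'\phi'\,dt,\qquad g_3=\int_0^{t_0}f\phi\,dt,$$
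$$D_0(t,\cdot)=m\phi(t,\cdot)-\int_t^{t_0}\{(a\phi')'-q\phi\}(s,\cdot)\,ds.$$
We have $\|D_0(t,\cdot)\|\le Ct^{-1/4}$. The interchanges of integration are justified by $\|\dot f(t,\cdot)\|=O(t^{-1/2})$.

Since $f(t,\cdot)=P_t\alpha$ and $\alpha$ lies in the form domain $H^1$, the spectral theorem gives $\|f(t,\cdot)\|_{H^1}\le C$ and $\|f(t,\cdot)\|_{H^2}\le Ct^{-1/2}$. Hence $\|S-1\|_{H^1}\le Ct$ and $\|S-1\|_{H^2}\le Ct^{1/2}$, and therefore
$$\|(S-1)\phi\|_{H^2}+\|S'\phi'\|_{H^1}\le Ct^{-1/2}.$$
Thus $g_3$ is bounded, $g_2\in H^1$, and $g_1-g_0\in H^2$, where $g_0=\int_0^{t_0}\phi\,dt$. All these functions vanish near $0$ and $1$. By dominated convergence, they are continuous in $\theta$ in the stated spaces.

The function $g_0$ is symmetric about $x_*$, and for $y>0$,
$$g_0'(x_*+y)=2\int_{y/t_0^{1/2}}^\infty K'(v)\,\frac{dv}v.$$
So $g_0\in\mathbb B$ and $[g_0']=4\int_0^1K'(v)\,dv/v<0$.

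By (A5) with $v=g_2/w'$, the second term of (A9) is $\sim0$, and so is the third. By (A6) with $g=g_1/e_0$, the first term is $\sim a(x_*)[g_0']Z/e_0(x_*)$. Substituting in (A8) proves (A4), with $D=D_0/\{a(x_*)[g_0']\}$. □

### A.4. The eigenfunction ratio

It remains to represent $\dot w(x_*)$. Below, triple integrals are with respect to $dx\,dy\,\rho(d\Delta)$. For a real or $\mathbb T$-valued function $A(\Delta,x,y)$, put $\|A\|_\gamma^2=\iiint|A|^2\gamma_\Delta$.

Let $u_k$ be the coefficients of $u$ in the orthonormal cosine basis. Set $\Phi_0=1$ and $\|u\|_\Phi^2=\sum_{k\ge0}\Phi_ku_k^2$. Define
$$\mathcal E_0(u,v)=\iiint m(x)e_0(x)e_0(y)\,p_\Delta(x,y)\,\frac{\{u(x)-u(y)\}\{v(x)-v(y)\}}{2\Delta},\qquad\mathcal E(u,v)=\mathcal E_0(u,v)+\int uv.$$

**LEMMA A5.** *We have $\mathcal E(u,u)\asymp\|u\|_\Phi^2$ and*
$$\iiint\gamma_\Delta(x,y)\Big\{1+\frac{(x-y)^2}\Delta\Big\}\frac{\{u(x)-u(y)\}^2}\Delta\le C\|u\|^2_\Phi.\tag{A10}$$
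*For $u\in H^{\beta+1}$,*
$$u(x_*)^2\le Cr_n^2\,(n\|u\|_\Phi^2+\|u\|^2_{H^{\beta+1}}).\tag{A11}$$

*Proof.* Let
$$\mathcal K_\Delta(u)=\inf_{v\in H^1}\{\|u-v\|^2/\Delta+\|v'\|^2\}=\sum_k\frac{\pi^2k^2u_k^2}{1+\Delta\pi^2k^2}.$$
Then $\|u\|^2+\int\mathcal K_\Delta(u)\,\rho(d\Delta)\asymp\|u\|_\Phi^2$.

The Markov semigroup $Q_\Delta u=e^{\lambda_0\Delta}e_0^{-1}P_\Delta(e_0u)$ is symmetric in $L^2(me_0^2)$ and has Dirichlet form $\int ae_0^2(u')^2$. In that inner product,
$$\mathcal E_0(u,v)=\int e^{-\lambda_0\Delta}\Delta^{-1}\langle u,(I-Q_\Delta)v\rangle\,\rho(d\Delta).\tag{A12}$$
By the spectral theorem and $1-e^{-x}\asymp x/(1+x)$, the integrand for $v=u$ is comparable to the weighted version of $\mathcal K_\Delta(u)$. The weights are bounded above and below, so the first assertion follows.

For (A10), split $u=(u-v)+v$ and use $\int\{v(x+z)-v(x)\}^2\,dx\le z^2\|v'\|^2$. This bounds the integral over $(x,y)$ by $C\mathcal K_\Delta(u)$.

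For (A11), take a smooth function $\varsigma$ with compact support in $(0,1)$ and $\varsigma(x_*)=1$. The definition of $\mathcal K_\Delta$ gives $\mathcal K_\Delta(\varsigma u)\le C\{\mathcal K_\Delta(u)+\|u\|^2\}$, so $\|\varsigma u\|_\Phi\le C\|u\|_\Phi$. Also $\sum k^{2\beta+2}(\varsigma u)_k^2\le C\|u\|^2_{H^{\beta+1}}$. Now apply the Cauchy–Schwarz inequality to the cosine series of $\varsigma u$ at $x_*$, with weights $n\Phi_k+k^{2\beta+2}$. □

**PROPOSITION A1.** *In each model there are $\mathbb T$-valued weights $A$, depending on $\theta$, such that*
$$\dot S(\cdot,x_*)=\iiint A\dot p+S(\cdot,x_*)\iint D\dot f+\mathrm{rem}(\eta).\tag{A13}$$
*Uniformly over $\theta,\theta_1$ in the model, with $\eta=\theta_1-\theta$, the following hold.*

*(a) In $\Theta_{\mathcal V}$, the weights $A_\theta$ are bounded and continuous in $\|\cdot\|_\gamma$, and $\|\mathrm{rem}\|_{\mathbb T}\le C|\eta|^2$.*

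*(b) In $\Theta$, the weights $A_{\theta,n}$ satisfy $\|A_{\theta,n}\|_\gamma\le Cn^{1/2}r_n$, and $\|\mathrm{rem}\|_{\mathbb T}\le Cr_n$. For a fixed schedule distribution satisfying (4), $A_{\theta,n}$ converges in $\|\cdot\|_\gamma$ to a continuous limit $A_\theta$, and $\|\mathrm{rem}\|_{\mathbb T}=o(n^{-1/2})$.*

*In all cases, including the limit in (b), $\mathrm{rem}=0$ for $\eta=(0,0,zm)$.*

*Proof.* Let $\rho_0$ be the law of $V_{i1}$ restricted to $\{I_i=1\}$. Since $\rho_0\le\rho$,
$$\iint F\dot R=\iiint F\,(d\rho_0/d\rho)\,\dot p,\qquad\|F\,d\rho_0/d\rho\|_\gamma\le C\|F\|.$$
By Lemma A4 it therefore suffices to represent $\dot w(x_*)$.

(a) The relation $\log\sigma_1-\log\sigma\in\mathcal V$ gives $\dot a/a-\dot m/m=v+\varrho$, with $v\in\mathcal V$ and $\|\varrho\|_\infty\le C|\eta|^2$. By (A1),
$$\dot w'=Y'-w'v-w'\varrho,\qquad Y(x)=\int_0^x\Big\{\frac{\dot J}{ae_0^2}-w'\Big(\frac{2\dot e_0}{e_0}+\frac{\dot m}m\Big)\Big\}.$$
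Let $\Pi$ be the $L^2$ projection onto $\{c+\int_0^xw'v:c\in\mathbb R,\ v\in\mathcal V\}$. This space has constant dimension $1+\dim\mathcal V$. Hence $\Pi:L^2\to C[0,1]$ is bounded and continuous in $\theta$. We conclude that
$$\dot w(x_*)=(\Pi\dot w)(x_*)+\{(I-\Pi)Y\}(x_*)+O(\|\varrho\|_\infty).$$
By Lemma A2(a), the first two terms have the form $\iint F\dot R$, with $F$ bounded and continuous in $\theta$.

(b) Since $Q_\Delta w=e^{-(\lambda_1-\lambda_0)\Delta}w$, formula (A12) gives
$$\mathcal E_0(u,w)=\Lambda\int ue_0e_1m,\qquad\Lambda=\int\frac{e^{-\lambda_0\Delta}-e^{-\lambda_1\Delta}}\Delta\,\rho(d\Delta).\tag{A14}$$
The left side is $\iiint A^up$, where
$$A^u=m(x)e_0(x)e_0(y)\,\frac{\{u(x)-u(y)\}\{w(x)-w(y)\}}{2\Delta}.$$
As $w$ is Lipschitz, (A10) gives $\|A^u\|_\gamma\le C\|u\|_\Phi$.

Differentiate (A14) along $\eta$, keeping $u\in H^{\beta+1}$ fixed. Lemma A1 justifies differentiation under the integral, and
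$$\mathcal E(u,\dot w)=-\iiint A^u\dot p-\iiint A^up\Big\{\frac{\dot m}m(x)+\frac{\dot e_0}{e_0}(x)+\frac{\dot e_0}{e_0}(y)\Big\}+\Big(\Lambda\int ue_0e_1m\Big)^{\boldsymbol\cdot}+\int u\dot w.\tag{A15}$$
By the Cauchy–Schwarz inequality and Lemma A2(a), the last three terms equal $\iint F^u\dot R$, with $\|F^u\|\le C\|u\|_\Phi$. The linear maps $u\mapsto A^u$ and $u\mapsto F^u$, and the form $\mathcal E$, are norm-continuous in $\theta$ relative to $\|\cdot\|_\Phi$. This follows from (A10), Lemma A1 and the continuity of $w$ in $C^1$.

As in optimal recovery (Donoho, 1994), define $G=G_{\theta,n}\in H^{\beta+1}$ by
$$\mathcal E(G,v)+n^{-1}\langle G,v\rangle_{H^{\beta+1}}=v(x_*)\qquad(v\in H^{\beta+1}).$$
Taking $v=G$ and using (A11) gives
$$\|G\|_\Phi^2+n^{-1}\|G\|_{H^{\beta+1}}^2\le Cnr_n^2.$$
Taking $v=\dot w$ and using Lemma A2(a) gives
$$|\dot w(x_*)-\mathcal E(G,\dot w)|\le Cn^{-1}\|G\|_{H^{\beta+1}}\le Cr_n.$$
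Formula (A15) with $u=G$ now yields the weights and the first two bounds.

Under (4), evaluation at $x_*$ is continuous for $\|\cdot\|_\Phi$. It has an $\mathcal E$-representer $G_\theta$ in the completed space, and $G_\theta$ is continuous in $\theta$. The function $G_{\theta,n}$ minimizes
$$\mathcal E(G-G_\theta,G-G_\theta)+n^{-1}\|G\|_{H^{\beta+1}}^2.$$
Cosine polynomials are dense and $\{G_\theta:\theta\in\Theta\}$ is compact, so the minimum tends to zero uniformly. Hence $G_{\theta,n}\to G_\theta$ and $\|G_{\theta,n}\|_{H^{\beta+1}}=o(n^{1/2})$, which proves (b).

Finally, for $\eta=(0,0,zm)$ we have $\dot a=\dot m=\dot w=0$, so the remainders in (a) and (b) vanish. □

### A.5. Proofs of the upper bounds and limit theorems

Condition on one half of the sample. Let $\tilde\theta$ be the resulting preliminary estimator, and let $i$ belong to the other half. By Lemma A3 we may assume $\epsilon\le\epsilon_0$. Tildes indicate evaluation at $\tilde\theta$, and dots now refer to the direction $\theta-\tilde\theta$ at $\tilde\theta$.

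Since $\mu_t=mP_t(\mu/m)$, we have $c\le\mu_t\le C$. Lemma A1 gives $\|\mu_t/\tilde\mu_t-1\|_\infty\le C\epsilon$. By the Markov property and [A3],
$$E\psi_i(\tilde\theta)=E\sum_j\iint\frac{\mu_{V_{i,j-1}}}{\tilde\mu_{V_{i,j-1}}}(x)\,\tilde A(\Delta_{ij},x,y)\,(p-\tilde p)_{\Delta_{ij}}(x,y)\,dx\,dy+\tilde S_{x_*}\iint\frac\mu{\tilde\mu}\,\tilde D\,(f-\tilde f).$$
Replace the density ratios by $1$, and the differences by $\dot p$ and $\dot f$. By Lemma A1, the error in $\mathbb T$ is at most $C\epsilon^2(1+\|\tilde A\|_\gamma)$; for the second term we use $\int_0^{t_0}t^{-1/4}t^{-1/2}\,dt<\infty$. Then (A13) and Lemma A1 give
$$\|\tilde S_{x_*}+E\psi_i(\tilde\theta)-S_{x_*}\|_{\mathbb T}\le C\epsilon^2(1+\|\tilde A\|_\gamma)+\|\mathrm{rem}\|_{\mathbb T}.\tag{A16}$$
Since $N_i\le N$, $p_\Delta\le C\gamma_\Delta$ and $f\le C$, we also have
$$E\|\psi_i(\tilde\theta)\|_{\mathbb T}^2\le C(1+\|\tilde A\|_\gamma^2).\tag{A17}$$

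*Proof of Theorem 2(i).* By Lemma A3 and Proposition A1(b), the bias (A16) is $O_P(r_n)$. By (A17), the centred average over each half has second moment $O(r_n^2)$. Both bounds are uniform, so $\|\hat S_{x_*}-S_{x_*}\|_{\mathbb T}=O_P(r_n)$ uniformly. The claim for $\hat h_{x_*}$ follows from $\mathbb T\subset C^1$, $S_{x_*}\ge c$ and $r_n\to0$. □

*Proof of Theorems 1 and 3.* For a fixed schedule, $nr_n^2$ increases to $\sum1/\Phi_k$. The equivalence in Theorem 3 thus follows from Theorem 2, whose second part is proved in Section A.6.

In the setting of Theorem 1, or under (4), the right side of (A16) is $o_P(n^{-1/2})$. The estimates leading to (A17), applied to differences, together with the continuity and convergence of the weights, give
$$E\{\|\psi_i(\tilde\theta)-\psi_i(\theta)\|_{\mathbb T}^2\mid\tilde\theta\}\to0\tag{A18}$$
in probability. Since $E\psi_i(\theta)=0$, Chebyshev's inequality on each half yields
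$$\hat S_{x_*}-S_{x_*}=n^{-1}\sum_i\psi_i(\theta)+o_P(n^{-1/2})\quad\text{in }\mathbb T.$$
The central limit theorem in Hilbert space and the delta method give the stated limit.

To see that the variances are positive, let $\theta_z$ have hazard $\alpha+z$, for small $z>0$. The argument for (A16) applies to the pair $(\theta,\theta_z)$, with zero remainder. It gives
$$E_{\theta_z}\psi_i(\theta)(t)=-ztS_{x_*}(t)+O(z^2)\quad\text{in }\mathbb T.$$
So both components of the influence function have nonzero mean under $\theta_z$, at every horizon. The laws under $\theta_z$ and $\theta$ are equivalent, so neither component vanishes almost surely under $\theta$. □

*Proof of Theorem 4.* By (A18), $n^{-1}\sum\|\psi_i(\tilde\theta_i)-\psi_i(\theta)\|^2_{\mathbb T}\to0$ in probability. Hence $W^S$ differs from $n^{-1/2}\sum\xi_i\psi_i(\theta)$ by a term with conditional second moment $o_P(1)$. By the conditional multiplier central limit theorem (van der Vaart & Wellner, 1996, Theorem 2.9.6), $(W^S,W^h)$ converges conditionally, in probability, to $(\mathbb G^S,\mathbb G^h)$. The supremum norm of a nonzero centred Gaussian element of $C[\delta_T,T]$ has a continuous distribution function. The coverage statement follows. □

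### A.6. Proofs of the lower bounds

*Proof of Theorem 2(ii).* By Pinsker's inequality, it suffices to find two parameters whose targets differ by at least $cr_n$, and whose $n$-sample Kullback–Leibler divergence is at most $1/2$.

Let $\theta_0$ have $a=m=\mu=1$ and $\alpha=1+\kappa\cos(\pi x)$. As $\kappa\to0$, with remainders in $C^1$,
$$S(t,x)=e^{-t}\{1-\kappa\pi^{-2}(1-e^{-\pi^2t})\cos(\pi x)\}+O(\kappa^2),\qquad h_x(t)=1+\kappa e^{-\pi^2t}\cos(\pi x)+O(\kappa^2).$$
Fix $\kappa>0$ so small that both targets have nonzero $x$-derivative at $x_*$, and that $\theta_0$ satisfies the inequalities in [A4] strictly.

Let $C_1$ be a large constant. If $r_n\le C_1n^{-1/2}$, add $c_0n^{-1/2}$ to $\alpha$. The targets change by at least $cc_0n^{-1/2}$. The divergence is at most $Cc_0^2$, even if whole paths are observed. We may therefore assume $r_n>C_1n^{-1/2}$.

*Step 1: the alternative.* Following Gobet et al. (2004), we perturb $a$ and keep $m$ fixed. Let $\theta_1$ differ from $\theta_0$ only in that $a=1+\ell'$, where
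$$\ell(x)=\sum_{k\ge1}\ell_k\,2^{1/2}\sin(k\pi x),\qquad\ell_k=\frac{c_0\,2^{1/2}\sin(k\pi x_*)}{r_n(n\Phi_k+k^{2\beta+2})}.$$
Then $\sum(n\Phi_k+k^{2\beta+2})\ell_k^2\le2c_0^2$. Consequently
$$\|\ell\|_{H^{\beta+1}}\le Cc_0,\qquad\|\ell\|\le Cc_0n^{-1/2},\qquad|\eta|=\|\ell'\|_\infty\le Cc_0n^{-1/4}.$$
The last bound follows by interpolation, because $\beta\ge2$. In particular $\theta_1\in\Theta$ for small $c_0$.

Consecutive terms in (1) are comparable, and $\sin^2(k\pi x_*)+\sin^2\{(k+1)\pi x_*\}\ge c$. Hence $\ell(x_*)\asymp c_0r_n$. Integration by parts in (A7) gives
$$\dot U(x_*)=-\ell(x_*)U'(x_*)+O\{(1+|\zeta|)^C\|\ell\|\}.$$
By (A3) and Lemma A1,
$$S^{\theta_1}(\cdot,x_*)-S^{\theta_0}(\cdot,x_*)=-\ell(x_*)S'(\cdot,x_*)+O(c_0n^{-1/2})\quad\text{in }\mathbb T.$$
The hazards accordingly differ by $-\ell(x_*)\,\partial_xh_x|_{x=x_*}+O(c_0n^{-1/2}+c_0^2r_n^2)$. For large $C_1$ and $n$, both targets are separated by at least $cc_0r_n$.

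*Step 2: information without killing.* Let $p_t^\circ$ be the kernel for $a=m=1$ and $q=0$. For a kernel $Y$, put $\|Y\|_{(t)}^2=\iint Y^2/p_t^\circ$. We claim that
$$\|\dot p_t^\circ\|_{(t)}^2\le C\sum_k\ell_k^2\min(k^2,1/t).\tag{A19}$$

Duhamel's formula gives
$$\dot p_t^\circ(x,y)=-\int_0^t\!\!\int_0^1\ell'(v)\,\partial_vp_s^\circ(x,v)\,\partial_vp_{t-s}^\circ(v,y)\,dv\,ds.$$
Extend $\ell'$ evenly and with period $2$. By the method of images, $p_t^\circ$ and $\dot p_t^\circ$ are sums, over the reflections of $y$, of the corresponding kernels on the real line. There the unperturbed increment $z$ is $N(0,2t)$.

Consider on the line the perturbation $e^{i\pi kv}$, and put $\bar z=z/t^{1/2}$ and $\xi=\pi kt^{1/2}$. Integrating over the Brownian bridge shows that the ratio of the derivative to the kernel is $e^{i\pi kx}s_k(z)$, where
$$s_k(z)=\frac14\int_0^1\{\bar z^2-2+2i\xi\bar z(1-2r)+4\xi^2r(1-r)\}\,e^{i\xi\bar zr-\xi^2r(1-r)}\,dr.$$
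Thus $|s_k(z)|\le C(1+\bar z^2)\min(1,1/|\xi|)$. Apply the Cauchy–Schwarz inequality to the sum over images, then Parseval's identity in $x\in[0,2]$, and integrate over $z$. This proves (A19).

*Step 3: killing.* Use Lemma A1 with $\omega=3/2$. Since $p_t^\circ\ge(4\pi t)^{-1/2}e^{-(x-y)^2/(4t)}$, we have $\|\gamma_t\|_{(t)}\le C$. In particular $\|\dot p_t\|_{(t)}$ is bounded on $(0,T]$.

Differentiating $P_t=P_t^\circ-\int_0^tP_s^\circ\alpha P_{t-s}\,ds$ gives
$$\dot P_t-\dot P_t^\circ=-\int_0^t\dot P_s^\circ\alpha P_{t-s}\,ds-\int_0^tP^\circ_{t-s}\alpha\dot P_s\,ds.$$
Composing a kernel $Y$, on either side, with a kernel bounded by $Cp^\circ_{t-s}$ produces a kernel whose $(t)$-norm is at most $C\|Y\|_{(s)}$. This follows from the Cauchy–Schwarz inequality and the Chapman–Kolmogorov equation. By (A19), $\|\dot p_s^\circ\|_{(s)}\le C\|\ell\|s^{-1/2}$, which is integrable. Gronwall's inequality therefore yields
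$$\|\dot p_t-\dot p_t^\circ\|_{(t)}\le C\|\ell\|.$$

Because $\int\dot p_t^\circ(x,y)\,dy=0$,
$$\dot f(t,x)=\int(\dot p_t-\dot p_t^\circ)(x,y)\,\alpha(y)\,dy+\int\dot p^\circ_t(x,y)\{\alpha(y)-\alpha(x)\}\,dy.$$
The second term has $L^2$ norm at most $Ct^{1/2}\|\dot p^\circ_t\|_{(t)}$. Hence $\|\dot f(t,\cdot)\|\le C\|\ell\|$.

By Lemma A1, the second-order remainder of $p_t$ has $(t)$-norm at most $C|\eta|^2$. The second-order remainder of $f=\int p_t\alpha$ is uniformly at most $C|\eta|^2$.

*Step 4: the divergence.* After a visit at marker value $x$, the next observation is either a marker value with density $p_\Delta(x,\cdot)$, or an event time in $(0,\Delta]$ with density $f(\cdot,x)$. Under $\theta_0$ we have $p_\Delta\ge cp_\Delta^\circ$ and $f\ge c$. Under $\theta_1$ we have $\mu_t\le1$.

Use the chain rule, and bound each conditional divergence by the chi-squared divergence. The $n$-sample divergence of $\theta_1$ from $\theta_0$ is then at most
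$$Cn\int\Big\{\|p_\Delta^{\theta_1}-p_\Delta^{\theta_0}\|_{(\Delta)}^2+\int_0^\Delta\|(f^{\theta_1}-f^{\theta_0})(t,\cdot)\|^2\,dt\Big\}\rho(d\Delta)\le Cn\Big(\sum_k\Phi_k\ell_k^2+|\eta|^4\Big)\le Cc_0^2.$$
Choosing $c_0$ small completes the proof. □

*Proof of Proposition 1.* Use the same $\theta_0$, and define $\ell$ with $\Phi_k=1$, so that $r_n\asymp n^{-(2\beta+1)/(4\beta+4)}$. Let $\theta_1$ have $a=m=1+\ell'$, with $\alpha$ and $\mu$ unchanged. Its volatility is constant, so $\theta_1\in\Theta_{\mathcal V}$.

The direction is the previous one plus $(0,\ell',\alpha\ell')$. In (A7), the added part contributes
$$\int\ell'(1-\zeta U-\alpha U)g=O\{(1+|\zeta|)^C\|\ell\|\},$$
by integration by parts. The separation of the targets is therefore unchanged.

The added part contributes $-\int_0^tP_{t-s}\{\ell'f''(s,\cdot)\}\,ds$ to $\dot f(t,\cdot)$. The function $f''$ is bounded in $C^1$, because $\alpha$ extends to a smooth even periodic function. Integration by parts and duality give $\|P_t(\ell'u)\|\le Ct^{-1/2}\|\ell\|\|u\|_{C^1}$. So again $\|\dot f(t,\cdot)\|\le C\|\ell\|$.

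The second-order remainder of $f$ is bounded as before, since $\alpha$ is constant along the perturbation. The $n$-sample divergence is thus at most
$$Cn\int_0^T\|(f^{\theta_1}-f^{\theta_0})(t,\cdot)\|^2\,dt\le Cn(\|\ell\|^2+|\eta|^4)\le Cc_0^2.\qquad\square$$
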